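# Guaranteed Non-convex Optimization without Function Values: Submodular Maximization from Best Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known 1/2-approximation algorithms for maximizing a submodular continuous function on a box weigh one marginal gain against another. We ask what can be achieved when no gain is ever observed, and an algorithm learns only *where* the objective peaks along a coordinate line. We show that

i) for DR-submodular functions, the signs of $O(\epsilon^{-1/2})$ gradients suffice for a deterministic $(1/2-\epsilon)$-approximation, regardless of dimension and smoothness, and no number of such queries gives more than 1/2;

ii) coordinate maximizers give the same ratio for all submodular quadratics, whatever the diagonal of the Hessian;

iii) for general submodular functions, deterministic algorithms achieve no positive ratio, while $n$ coordinate maximizations in random order achieve $1/e$.

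The main algorithm starts two particles at the center of the box and moves them away from each other.

## 1 Introduction

Bian et al. (2017a) maximize a submodular continuous function on a box with their DoubleGreedy algorithm. It needs little: submodularity, a non-negative sum of the values at the two extreme corners, and a solver for one-dimensional subproblems. Each subproblem supplies a maximizer and a gain. The maximizers propose two moves and the gains decide between them, which yields the ratio 1/3. Later algorithms reach the optimal ratio 1/2 by using the gains more carefully.

We ask whether the gains are needed at all. **How good a point can be found from the coordinate maximizers alone?**

We call these maximizers *best responses*. They are what one observes when each coordinate belongs to an agent who reveals choices but no payoffs. They are also unchanged when the objective passes through an unknown increasing transformation. They seem to carry too little information for an optimal guarantee, since they do not even reveal which coordinates matter. Following them to a fixed point is not enough either: $(0,1)$ is a coordinate-wise maximum of $x_1(1-x_2)$ and has value zero.

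The answer separates the two function classes of Bian et al. Under the DR property, best responses give the optimal ratio 1/2, and one bit of each response is enough (Section 4). Under the weak DR property, they give deterministic algorithms no guarantee, although a randomized algorithm still improves on 1/3 (Section 5). Section 3 defines the oracles, and Section 6 treats quadratic programming and other examples.

## 2 Background and related work

**Algorithms that use values.** For set functions, Buchbinder et al. (2012) attain 1/2, which is optimal with polynomially many value queries (Feige et al., 2011). Niazadeh et al. (2020) attain 1/2, up to an additive error, for Lipschitz submodular continuous functions. Bian et al. (2019) attain it for DR-submodular functions by averaging the two maximizers with their gains as weights.

Parallel versions need $O(\epsilon^{-1}\log(1/\epsilon))$ rounds (Chen et al., 2019; Ene et al., 2018), recently reduced to $O(\log(1/\epsilon))$ (arXiv:2612.46924). We do not improve that round bound, which concerns a much stronger oracle. The unbalanced guarantee in our Theorem 1 is known when values are available (Qi, 2022; Buchbinder and Feldman, 2024).

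**Algorithms driven by signs.** The closest earlier work is that of Feige et al. (2011). Their non-adaptive algorithm reads the gradient signs of the multilinear extension at the center of the cube and achieves 1/3. Our algorithm begins with the same query. Their smooth local search achieves 2/5, and simulated annealing achieves 0.41 (Oveis Gharan and Vondrák, 2011). Both move according to signs of partial derivatives, up to a tolerance. On a box, the same holds for measured continuous greedy, with ratio $1/e$ (Feldman et al., 2011; Bian et al., 2017b). We know of no earlier sign-driven algorithm that reaches 1/2.

**Ordinal information.** Submodular maximization with a comparison oracle is studied in arXiv:2612.48037. Our oracles never compare points that differ in more than one coordinate. Judging ordinal decisions by a hidden cardinal objective is the idea of distortion in social choice (Procaccia and Rosenschein, 2006).

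**Notation.** After rescaling, the box is $[0,1]^n$, and $E=\{1,\dots,n\}$. We write $\chi_A$ for the characteristic vector of $A$ and $\circ$ for the entrywise product. The vector $x|_{j\leftarrow t}$ is $x$ with entry $j$ replaced by $t$. We assume that $f$ attains its maximum on the box and on each coordinate line. We fix a global maximizer $x^*$ and put $\mathrm{OPT}=f(x^*)$.

## 3 Properties of best responses

A function is submodular iff it has the *weak DR property*: the gain from raising one coordinate from $s$ to $t$ is non-increasing in the other coordinates (Bian et al., 2017a, Proposition 1). It is *DR-submodular* if

$$f(b+d)-f(b)\le f(a+d)-f(a)\qquad\text{for all } a\le b,\ d\ge0, \tag{1}$$

whenever these points lie in the box. We take DR-submodular functions to be continuous, but assume no differentiability. Both classes are preserved by the reflection $\check f(x)=f(\mathbf 1-x)$.

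**Definition 1 (Best response oracle).** Given $x$ and $j$, the oracle returns some maximizer of $t\mapsto f(x|_{j\leftarrow t})$ on $[0,1]$. It returns no function value.

**Definition 2 (Direction oracle).** Given $x$, the oracle returns a set $U(x)\subseteq E$ such that $t\mapsto f(x|_{j\leftarrow t})$ is non-decreasing on $[0,x_j]$ for $j\in U(x)$, and non-increasing on $[x_j,1]$ for $j\notin U(x)$.

A DR-submodular function is coordinate-wise concave. Hence one may take $U(x)=\{j:\nabla_jf(x)\ge0\}$ when the gradient exists. One may also take the coordinates whose best response is at least $x_j$, so $n$ best responses simulate one direction query. Note that $\check U(x)=E\setminus U(\mathbf 1-x)$ is a direction oracle for $\check f$.

By the weak DR property, one answer carries information about two whole sub-boxes.

**Proposition 1.** *Let $f$ be submodular, and let $U(x)$ be an answer of a direction oracle.*

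*(+) If $a\le b\le x$, and $a,b$ differ only in coordinates of $U(x)$, then $f(a)\le f(b)$.*

*(−) If $x\le a\le b$, and $a,b$ differ only in coordinates outside $U(x)$, then $f(a)\ge f(b)$.*

Proofs are given in the Appendix.

## 4 Maximizing DR-submodular functions from directions

We begin with a limitation that needs no complexity assumption.

**Proposition 2.** *Let $p\in(0,1)$ be rational. For every randomized algorithm with unlimited access to best responses, there is a DR-submodular $f$ on which the expected value of its output is at most*

$$2p(1-p)\,\mathrm{OPT}+(1-p)^2f(\mathbf 0)+p^2f(\mathbf 1).$$

*For $p=1/2$ one can take $n=2$, $f\ge0$, $\mathrm{OPT}=1$ and $f(\mathbf 0)=f(\mathbf 1)=0$. Thus no ratio above $1/2$ is possible.*

Algorithm 1 matches this bound for every $p$. One query at $c=p\mathbf 1$ splits the coordinates into those that ask to rise and those that ask to fall. The first particle raises the former at a common pace, and stops each of them for good at its first objection. The second particle lowers the latter in the same way. Neither particle sees the moves of the other. The output adds their displacements.

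> **Algorithm 1: InsideOut**
>
> **Input:** direction oracle $U$, level $p\in(0,1)$, stepsize $0<\gamma\le\min\{p,1-p\}$
>
> 1. $c\leftarrow p\mathbf 1$, $A\leftarrow U(c)$
> 2. $y\leftarrow\mathrm{Climb}(U,p,A)$
> 3. $y'\leftarrow\mathbf 1-\mathrm{Climb}(\check U,1-p,E\setminus A)$
> 4. Return $z=y+y'-c$
>
> **Procedure** $\mathrm{Climb}(U,p,B)$. Set $x\leftarrow p\mathbf 1$, $y\leftarrow p\mathbf 1$, $\tau\leftarrow p$, and repeat:
>
> 1. $\tau\leftarrow\min\{1,\ \tau+\gamma+(\tau-p)^2/2\}$; if $\tau=1$, return $y$
> 2. $x_j\leftarrow\tau$ for all $j\in B$
> 3. $B\leftarrow B\cap U(x)$
> 4. $y_j\leftarrow\tau$ for all $j\in B$

The analysis splits every coordinate in two according to $x^*$, a device also used by Chen et al. (2027). Define

$$g(\alpha,\beta)=f\big(x^*\circ\alpha+(\mathbf 1-x^*)\circ\beta\big),\qquad \alpha,\beta\in[0,1]^n .$$

Then $g$ satisfies (1), $g(x,x)=f(x)$, and $g(\mathbf 1,\mathbf 0)=\mathrm{OPT}$. With $A=U(c)$, put

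$$H=g\big(\mathbf 1-(1-p)\chi_A,\ c\big),\qquad L=g\big(c,\ c-p\chi_A\big).$$

**Lemma 1.** *The first particle satisfies*

$$f(y)\ \ge\ p(1-p)\,\mathrm{OPT}+p^2f(\mathbf 1)+pf(c)+\big[(1-p)L-pH\big]-\frac\gamma p\big(\mathrm{OPT}-f(\mathbf 0)\big).$$

The bracket is unknown to the algorithm and may be negative. Reflection, however, exchanges $H$ with $L$ and $p$ with $1-p$. The second particle therefore carries the same bracket with the opposite sign, and the two cancel.

**Theorem 1 (Approximation guarantee).** *For DR-submodular $f$, Algorithm 1 makes at most $8/\sqrt\gamma$ direction queries and returns $z\in[0,1]^n$ with*

$$f(z)\ge 2p(1-p)\,\mathrm{OPT}+(1-p)^2f(\mathbf 0)+p^2f(\mathbf 1)-\frac{\gamma}{p}\big(\mathrm{OPT}-f(\mathbf 0)\big)-\frac{\gamma}{1-p}\big(\mathrm{OPT}-f(\mathbf 1)\big).$$

**Corollary 1.** *Consider DR-submodular functions with $f(\mathbf 0)+f(\mathbf 1)\ge0$.*

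*(a) For $0<\epsilon\le1/2$, the choice $p=1/2$, $\gamma=\epsilon/4$ gives $f(z)\ge(1/2-\epsilon)\mathrm{OPT}$ with at most $16/\sqrt\epsilon$ direction queries.*

*(b) For each best response map, there is a single point that is a $1/2$-approximation for all such functions consistent with that map.*

**Time complexity.** Besides its queries, the algorithm performs $O(n/\sqrt\epsilon)$ operations. It receives $O(1/\sqrt\epsilon)$ bits per coordinate. The square root comes from the quadratic term in the stepsize, which the analysis can afford because it gains slack away from the starting level.

## 5 Maximizing general submodular functions from best responses

DoubleGreedy is deterministic and needs only the weak DR property. Once the gains are hidden, these two features are incompatible.

**Proposition 3.** *For every deterministic algorithm with a finite budget of best response queries, there is a smooth non-negative submodular function on $[0,1]^2$ with $\mathrm{OPT}=1$ on which its output has value $0$.*

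Randomization restores a guarantee. The following algorithm is a randomized form of the SingleGreedy baseline in the experiments of Bian et al. (2017a).

> **Algorithm 2: RandomSweep**
>
> 1. Start at $\mathbf 0$ or at $\mathbf 1$, each with probability 1/2.
> 2. Visit the coordinates in uniformly random order, and replace each by its best response at the current point.

**Theorem 2.** *For every submodular $f$, continuous or not, the output $z$ of Algorithm 2 satisfies*

$$\mathbb E f(z)\ \ge\ \frac1e\,\mathrm{OPT}+\Big(1-\frac1e\Big)\frac{f(\mathbf 0)+f(\mathbf 1)}2 .$$

Under the assumptions of DoubleGreedy with exact subproblems, this improves 1/3 to $1/e$. The proof adapts the random greedy analysis of Buchbinder et al. (2014).

**Time complexity.** The algorithm solves $n$ one-dimensional subproblems, half as many as DoubleGreedy.

## 6 Examples of objectives

**Extensions of set functions.** The multilinear extension of a submodular set function is DR-submodular. Rounding $z$ independently preserves its value in expectation. So the signs of *expected* marginal gains suffice for a $(1/2-\epsilon)$-approximation of a non-negative submodular set function.

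**Non-convex/non-concave quadratic programming.** A submodular quadratic may have positive diagonal entries in its Hessian, and then it is not DR-submodular. Best responses handle this case without knowing which coordinates are convex.

**Corollary 2.** *Let $f(x)=q(x)+\sum_j\phi_j(x_j)$, where $q$ is multilinear and submodular and the $\phi_j$ are arbitrary continuous functions. Suppose that $f(\mathbf 0)+f(\mathbf 1)\ge0$. Then a deterministic algorithm finds a $(1/2-\epsilon)$-approximation from $O(n/\sqrt\epsilon)$ best responses.*

This class contains every submodular quadratic, and also the multi-resolution summarization objective of Bian et al. (2017a).

**Games with substitutes.** Suppose firm $j$ chooses a quantity $x_j$ and earns $x_j(a_j-\sum_iB_{ji}x_i)-C_j(x_j)$. Here $B$ is symmetric and non-negative, and the cost $C_j$ is continuous but need not be convex. This game has an exact potential (Monderer and Shapley, 1996) of the form in Corollary 2, with $q(x)=-\sum_{i<j}B_{ij}x_ix_j$. Under the endpoint condition, a mediator can approximate the maximum of the potential by asking only what each firm would produce.

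## 7 Conclusion

For DR-submodular maximization on a box, the sizes of marginal gains can be discarded with no loss in the approximation ratio. For the weak DR class, the deterministic ratio drops to zero.

Two questions remain open. The optimal randomized ratio for the weak DR class lies between $1/e$ and $1/2$, and we have not determined it. We also do not know whether order $\epsilon^{-1/2}$ direction queries are necessary.

# Appendix

## A Proofs of basic properties

### A.1 Proof of Proposition 1

Move from $a$ to $b$ one coordinate at a time. In case (+), the other coordinates are at most those of $x$. By weak DR, the gain from raising coordinate $j$ is at least $f(x|_{j\leftarrow b_j})-f(x|_{j\leftarrow a_j})$, which is non-negative. In case (−), the other coordinates are at least those of $x$. The gain is then at most the same expression, which is now non-positive. ∎

The map $(\alpha,\beta)\mapsto x^*\circ\alpha+(\mathbf 1-x^*)\circ\beta$ is monotone and acts coordinate-wise. We will therefore use Proposition 1 in the following form.

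- **(+)** Below $(x,x)$, raising $\alpha_j$ or $\beta_j$ for $j\in U(x)$ does not decrease $g$.
- **(−)** Above $(x,x)$, raising $\alpha_j$ or $\beta_j$ for $j\notin U(x)$ does not increase $g$.

### A.2 Two standard lemmas

**Lemma 2.** *Let $g$ be DR-submodular, $d\ge0$, $s,t>0$ and $v\le w$. If $v-sd$ and $w+td$ lie in the box, then*

$$g(w+td)-g(w)\le\frac ts\,\big[g(v)-g(v-sd)\big].$$

*Proof.* By (1), the left side is at most $g(v+td)-g(v)$. Also by (1), $g$ is midpoint concave along $d$, and hence concave along $d$ by continuity. The claim follows. ∎

**Lemma 3.** *Let $R$ be submodular on $[0,1]^n$, and let $B$ be a finitely supported random vector in the box with $\mathbb EB=p\mathbf 1$. If $R$ is DR-submodular, or if $B$ is $\{0,1\}^n$-valued, then $\mathbb E R(B)\ge(1-p)R(\mathbf 0)+pR(\mathbf 1)$.*

*Proof.* Put $w_j=R(\chi_{\{1,\dots,j\}})-R(\chi_{\{1,\dots,j-1\}})$. Raise the coordinates from $\mathbf 0$ to $B$ in order. By weak DR, the $j$-th gain is at least what it would be with the earlier coordinates set to 1. That gain is at least $B_jw_j$, by concavity or because $B_j\in\{0,1\}$. Hence $R(B)\ge R(\mathbf 0)+\sum_jB_jw_j$. Take expectations and use $\sum_jw_j=R(\mathbf 1)-R(\mathbf 0)$. ∎

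## B Proofs for DR-submodular maximization

### B.1 Proof of Proposition 2

Write $p=r/n$. For each $S\subseteq E$ of size $r$, define

$$f_S(x)=\sum_{j\in S}x_j-\max\Big\{0,\ \sum_{j\in E}x_j-r\Big\}.$$

This is a linear function plus a concave function of $\sum_jx_j$, so it is DR-submodular. Along any coordinate, its slope is non-negative while $\sum_jx_j<r$ and non-positive afterwards. Hence the point of $[0,1]$ nearest to $r-\sum_{i\ne j}x_i$ is a best response for every $S$. With these answers, the distribution of the output does not depend on $S$.

At a point with coordinate sum $s$, the average of $f_S$ over $S$ is $ps-\max\{0,s-r\}\le pr$. So for some $S$ the expected value of the output is at most $pr$.

We have $\mathrm{OPT}=r$, $f_S(\mathbf 0)=0$ and $f_S(\mathbf 1)=2r-n$. The stated bound is therefore $2p(1-p)r+p^2(2r-n)=pr$. For $n=2$ and $r=1$, the two functions are $\min\{x_1,1-x_2\}$ and $\min\{x_2,1-x_1\}$. ∎

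### B.2 Proof of Lemma 1

**The levels.** Let $p=\tau_0<\tau_1<\dots<\tau_K=1$ be the values of $\tau$ in the first call to Climb. Put $h_k=\tau_{k+1}-\tau_k$, $h_{-1}=\gamma$ and $\delta_k=\tau_k-p$. We claim that

$$p\,h_k\le\tau_{k+1}h_{k-1}\qquad(0\le k<K). \tag{2}$$

For $k=0$ this follows from $h_0\le\gamma$. For $k\ge1$ we have $h_{k-1}=\gamma+\delta_{k-1}^2/2$, so

$$h_k\le\gamma+\frac{\delta_k^2}2=h_{k-1}\Big(1+\frac{\delta_k+\delta_{k-1}}2\Big)\le h_{k-1}\Big(1+\frac{\delta_k}p\Big)=h_{k-1}\frac{\tau_k}p .$$

**The iterates.** Put $x^0=c$ and $A_0=A$, and write $\chi_k=\chi_{A_k}$. Define

$$x^{k+1}=x^k+h_k\chi_k\quad(0\le k<K),\qquad A_k=A_{k-1}\cap U(x^k)\quad(1\le k<K),\qquad A_K=\emptyset .$$

Put $y^{-1}=c-\gamma\chi_0$, and $y^k=y^{k-1}+h_{k-1}\chi_k$ for $0\le k<K$. Then $y^0=c$, and the procedure returns $y=y^{K-1}$. For $0\le k<K$ we have $y^k\le x^k$, and both vectors equal $\tau_k$ on $A_k$. A bar sets these active coordinates to zero:

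$$\bar x^k=x^k-\tau_k\chi_k,\qquad \bar y^k=y^k-\tau_k\chi_k .$$

**Step 1: two sums of gains.** For $0\le k<K$, define

$$\mu_k=g(y^k,y^k)-g(y^{k-1},y^k),\qquad \lambda_k=g(y^k,\bar y^k)-g(y^{k-1},\bar y^k).$$

By (+) at $x^k$ and by (1), we have $0\le\mu_k\le\lambda_k$. By (1) and concavity along $(\chi_0,\mathbf 0)$,

$$\lambda_0\le g(p\chi_0,\mathbf 0)-g((p-\gamma)\chi_0,\mathbf 0)\le\frac\gamma p\big[g(p\chi_0,\mathbf 0)-g(\mathbf 0,\mathbf 0)\big]\le\frac\gamma p\big(\mathrm{OPT}-f(\mathbf 0)\big). \tag{3}$$

Let $k\ge1$. By (+) at $x^k$ we have $g(y^{k-1},y^k)\ge f(y^{k-1})$, and so $\mu_k\le f(y^k)-f(y^{k-1})$. Therefore

$$\sum_{k=0}^{K-1}\mu_k\le f(y)-f(c)+\lambda_0. \tag{4}$$

Next put $L_k=g(y^k,\bar y^k)$, so that $L_0=L$. For $k\ge1$ we have $\bar y^{k-1}\le\bar y^k\le y^{k-1}\le x^{k-1}$, and the first two of these vectors differ only on $A_{k-1}\setminus A_k$. Thus (+) at $x^{k-1}$ gives $g(y^{k-1},\bar y^k)\ge L_{k-1}$, that is, $\lambda_k\le L_k-L_{k-1}$. Also $L_{K-1}\le f(y)$, by (+) at $x^{K-1}$. Therefore

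$$\sum_{k=0}^{K-1}\lambda_k\le f(y)-L+\lambda_0. \tag{5}$$

**Step 2: a recurrence.** For $0\le k\le K$, let $a^k$ equal $\tau_k$ on $A_k$ and 1 elsewhere. Put

$$H_k=g(a^k,x^k),\qquad N_k=g(a^k,\bar x^k),\qquad T_k=g(\mathbf 1,\bar x^k).$$

Then $H_0=H$ and $H_K=T_K$. Fix $k<K$. We first claim that

$$H_{k+1}\le g(a^k+h_k\chi_k,\ x^{k+1}). \tag{6}$$

For $k+1=K$ this is an equality. Otherwise, $a^{k+1}$ is obtained from $a^k+h_k\chi_k\ge x^{k+1}$ by raising the coordinates of $A_k\setminus A_{k+1}$. These lie outside $U(x^{k+1})$, so (−) gives (6).

Lemma 2 yields three more inequalities:

$$g(a^k+h_k\chi_k,\ x^{k+1})-g(a^k,x^{k+1})\le\frac{h_k}{h_{k-1}}\,\mu_k, \tag{7}$$

$$g(a^k,x^{k+1})-H_k\le\frac{h_k}{\tau_k}\,(H_k-N_k), \tag{8}$$

$$T_k-N_k\le\frac{1-\tau_k}{h_{k-1}}\,\lambda_k . \tag{9}$$

The parameters are as follows. In each row $v\le w$.

| | $d$ | $v$ | $w$ | $s$ | $t$ |
|---|---|---|---|---|---|
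| (7) | $(\chi_k,\mathbf 0)$ | $(y^k,y^k)$ | $(a^k,x^{k+1})$ | $h_{k-1}$ | $h_k$ |
| (8) | $(\mathbf 0,\chi_k)$ | $(a^k,x^k)$ | $(a^k,x^k)$ | $\tau_k$ | $h_k$ |
| (9) | $(\chi_k,\mathbf 0)$ | $(y^k,\bar y^k)$ | $(a^k,\bar x^k)$ | $h_{k-1}$ | $1-\tau_k$ |

Add (6), (7) and (8), and eliminate $N_k$ by (9). This gives

$$H_{k+1}\le\frac{\tau_{k+1}}{\tau_k}H_k-\frac{h_k}{\tau_k}T_k+\frac{h_k}{h_{k-1}}\Big(\mu_k+\frac{1-\tau_k}{\tau_k}\lambda_k\Big).$$

Multiply by $p/\tau_{k+1}$, and use (2), $\tau_k\ge p$ and $\mu_k,\lambda_k\ge0$. With $\pi_k=p/\tau_k-p/\tau_{k+1}$, we obtain

$$\frac{p}{\tau_{k+1}}H_{k+1}-\frac p{\tau_k}H_k+\pi_kT_k\le\mu_k+\frac{1-p}p\lambda_k .$$

Put $\pi_K=p$ and sum over $k<K$:

$$\sum_{k=0}^K\pi_kT_k\le H+\sum_{k=0}^{K-1}\mu_k+\frac{1-p}p\sum_{k=0}^{K-1}\lambda_k. \tag{10}$$

**Step 3: averaging.** The weights satisfy $\sum_{k\ge\kappa}\pi_k=p/\tau_\kappa$ for every $\kappa$. In particular, they sum to 1.

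Fix a coordinate $j$, and let $\kappa$ be the first index with $j\notin A_\kappa$. Then $\bar x^k_j=0$ for $k<\kappa$, and $\bar x^k_j=\tau_\kappa$ for $k\ge\kappa$. Hence $\sum_k\pi_k\bar x^k_j=p$, *regardless of when $j$ stopped*. Lemma 3 with $R=g(\mathbf 1,\cdot)$ now gives

$$\sum_{k=0}^K\pi_kT_k\ge(1-p)\,\mathrm{OPT}+pf(\mathbf 1).$$

Insert this bound, (4) and (5) into (10), and multiply by $p$:

$$p(1-p)\,\mathrm{OPT}+p^2f(\mathbf 1)\le f(y)-pf(c)+pH-(1-p)L+\lambda_0 .$$

Together with (3), this proves the lemma. ∎

### B.3 Proof of Theorem 1

Apply Lemma 1 to $\check f$, with maximizer $\mathbf 1-x^*$, level $1-p$ and initial set $E\setminus A$. Its split function is $\check g(\alpha,\beta)=g(\mathbf 1-\beta,\mathbf 1-\alpha)$. Substituting in the definitions gives $\check H=L$ and $\check L=H$. Thus

$$f(y')\ge p(1-p)\,\mathrm{OPT}+(1-p)^2f(\mathbf 0)+(1-p)f(c)+\big[pH-(1-p)L\big]-\frac\gamma{1-p}\big(\mathrm{OPT}-f(\mathbf 1)\big).$$

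Adding the bound of Lemma 1 shows that $f(y)+f(y')-f(c)$ is at least the right side of the theorem.

The vector $z$ equals $y$ on $A$ and $y'$ elsewhere, so it lies in the box. Since $y'\le c$ and $y-c\ge0$, inequality (1) gives $f(z)-f(y')\ge f(y)-f(c)$. This proves the guarantee.

To count queries, consider the untruncated sequence $\delta_0=0$, $\delta_{k+1}=\delta_k+\gamma+\delta_k^2/2$. It reaches $\sqrt\gamma$ within $\lceil\gamma^{-1/2}\rceil$ steps. While $0<\delta_k\le1$, we have

$$\frac1{\delta_k}-\frac1{\delta_{k+1}}\ge\frac1{2+\delta_k}\ge\frac13 .$$

So the sequence reaches 1 within $\lceil3(\gamma^{-1/2}-1)\rceil$ further steps. Each call to Climb therefore has $K\le4/\sqrt\gamma$ and makes $K-1$ queries. One more query is made at $c$. ∎

### B.4 Proof of Corollary 1

For $p=1/2$, Theorem 1 reads

$$f(z)\ge\Big(\frac12-4\gamma\Big)\mathrm{OPT}+\Big(\frac14+2\gamma\Big)\big(f(\mathbf 0)+f(\mathbf 1)\big),$$

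which gives (a). For (b), the output $z_\gamma$ depends only on $\gamma$ and the best response map. Take a limit point of $z_\gamma$ as $\gamma\to0$, and use the continuity of each $f$. ∎

### B.5 Proof of Corollary 2

Let $\hat\phi_j$ be the least concave majorant of $\phi_j$ on $[0,1]$. It is continuous and agrees with $\phi_j$ at 0 and 1. The function $\hat f=q+\sum_j\hat\phi_j$ is DR-submodular, dominates $f$, and agrees with $f$ at $\mathbf 0$ and $\mathbf 1$.

On a line in coordinate $j$, we have $f=\ell+\phi_j$ with $\ell$ affine. Let $b$ be a best response and $M=\ell(b)+\phi_j(b)$. The affine function $M-\ell$ dominates $\phi_j$, so it dominates $\hat\phi_j$. Hence $b$ is also a best response for $\hat f$, and $\hat\phi_j(b)=\phi_j(b)$.

We can therefore run Algorithm 1 on $\hat f$ using the best responses of $f$. Afterwards, replace each coordinate of $z$ in turn by its best response. This never decreases $\hat f$, and it ends at a point $w$ with $f(w)=\hat f(w)$. By Corollary 1,

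$$f(w)\ge\hat f(z)\ge(1/2-\epsilon)\max\hat f\ge(1/2-\epsilon)\,\mathrm{OPT}.\qquad∎$$

## C Proofs for general submodular maximization

### C.1 Proof of Proposition 3

Answer each query with 1 if the other coordinate is 0, and with 0 otherwise. Let $t_0$ be the smallest positive coordinate in any query or in the output, or 1 if there is none. Choose a smooth non-decreasing function $s$ with $s(0)=0$ and $s=1$ on $[t_0,1]$. Put

$$f_1(x)=s(x_1)\big(1-s(x_2)\big),\qquad f_2(x)=s(x_2)\big(1-s(x_1)\big).$$

Both functions are non-negative and submodular, and have maximum 1. On each queried line, each of them is identically zero, or equals $s$ with answer 1, or equals $1-s$ with answer 0. So all answers are valid for both functions. At the output, $s(x_1)$ and $s(x_2)$ lie in $\{0,1\}$, so at least one of $f_1,f_2$ vanishes there. ∎

### C.2 Proof of Theorem 2

For $n=1$ the output is optimal, so let $n\ge2$. Consider the run from $\mathbf 0$ at a moment when $r$ coordinates are unvisited. Let $x$ be the current point and $J$ the set of visited coordinates.

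Each $x_j$ with $j\in J$ was a best response at a point below $x$. Each $x^*_j$ is a best response at $x^*$. By weak DR, raising a coordinate above a best response cannot help when the other coordinates have only increased. We use this fact twice.

First, submodularity gives

$$f(x\vee x^*)-f(x)\le\sum_j\big[f(x|_{j\leftarrow\max\{x_j,x^*_j\}})-f(x)\big].$$

The terms with $j\in J$ are non-positive. Every other term is at most the gain of the corresponding best response. So the next step gains at least $(f(x\vee x^*)-f(x))/r$ in expectation.

Second, raise the coordinates of $x\vee x^*$ in $J$ to 1, one at a time. Each starts at $x_j$ or at $x^*_j$, so the value never increases. Hence $f(x\vee x^*)\ge f(x^*\vee\chi_J)$. Since $J$ is a uniformly random set of size $n-r$, Lemma 3 with $R(\beta)=f(x^*+(\mathbf 1-x^*)\circ\beta)$ gives

$$\mathbb Ef(x\vee x^*)\ge\frac rn\,\mathrm{OPT}+\Big(1-\frac rn\Big)f(\mathbf 1).$$

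Put $D_r=\mathbb Ef(x)-f(\mathbf 1)$. The two bounds give

$$D_{r-1}\ge\Big(1-\frac1r\Big)D_r+\frac{\mathrm{OPT}-f(\mathbf 1)}n .$$

With $S_r=\sum_{i=r}^{n-1}1/i$, downward induction from $r=n$ yields

$$D_r\ge\frac rn\Big[f(\mathbf 0)-f(\mathbf 1)+S_r\big(\mathrm{OPT}-f(\mathbf 1)\big)\Big]\qquad(1\le r\le n).$$

Later steps never decrease $f$. By reflection, the run from $\mathbf 1$ satisfies the same bound with $\mathbf 0$ and $\mathbf 1$ exchanged. Writing $m=(f(\mathbf 0)+f(\mathbf 1))/2$ and averaging the two runs, we obtain

$$\mathbb Ef(z)\ge m+\frac rnS_r\,(\mathrm{OPT}-m)\qquad(1\le r\le n).$$

It remains to find $r$ with $rS_r/n\ge1/e$, which is the classical estimate from the secretary problem. Take the largest $r$ with $S_r\ge1$, and write $S_r=1+u$, where $0\le u<1/r$. Then

$$\ln\frac nr=\sum_{i=r}^{n-1}\ln\Big(1+\frac1i\Big)\le S_r-\frac1r+\ln\Big(1+\frac1r\Big).$$

The function $\psi(t)=(1+t)e^{-t}$ is decreasing for $t\ge0$. Therefore $\frac rnS_r\ge e^{-1}\psi(u)/\psi(1/r)\ge e^{-1}$. ∎
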